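\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{example}{\sc Example}

\begin{document}
\title{More Tales of Huffman: Lower Bounds for\\ Dynamic and Linear Programs with Prescribed Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lotker and Vit\'anyi gave an $O(n^3)$ dynamic program for optimal prefix codes in which some of the $n$ code-word lengths are prescribed. We prove that the exponent 3 is optimal for two kinds of programs built from minima and sums: arbitrary ones that must accept the probabilities in any order, and ones that work on segments of the sorted list, as theirs does. Without prescribed lengths, $O(n^2)$ operations suffice for both kinds. For linear programs the exponent is 2: in the worst case $\Omega(n^2/\log n)$ inequalities are necessary and $O(n^2\log n)$ are sufficient. No complexity hypothesis is used.
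\end{abstract}

\section{Introduction}

Consider $n$ source words, of which $1,\ldots,M$ are unrestricted and have probabilities $p=(p_1,\ldots,p_M)$, while each word $i>M$ must receive a binary code word of prescribed length $l_i$. The restricted words add a fixed term to the expected length, and leave the {\em budget} $Q=1-\sum_{i>M}2^{-l_i}$. We assume $0<Q<1$. Call $l\in\mathbb Z^M$ {\em feasible} if $\sum_{i\le M}2^{-l_i}\le Q$. By Kraft's inequality, the best prefix code under these {\em equality restrictions} is given by
\[
{\cal L}(p)=\min\{p\cdot l:\ l\text{ feasible}\}.
\]
This function is homogeneous, so we allow arbitrary {\em weights} $p\ge0$. They are {\em sorted} if $p_1\ge\cdots\ge p_M$.

Lotker and Vit\'anyi \cite{LV} introduced the problem and solved it in $O(n^3)$ steps with their Algorithm A. We ask how far dynamic programming can improve on this. Fix the restrictions. A {\em program} is a circuit whose inputs are integer linear forms in $p$, and whose gates take the minimum or the sum of two earlier values. Its {\em size} is the number of gates. This is the usual model of pure dynamic programming \cite{Ju}, with linear forms supplied for free. (By homogeneity, constants could be replaced by 0.) Each input {\em produces} its coefficient vector, a minimum produces the union of what its arguments produce, and a sum produces all pairwise sums. The value of a gate is the least $p\cdot a$ over the vectors $a$ that it produces.

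A {\em general program} is any program that outputs ${\cal L}(p)$ for all $p\ge0$. A {\em segment program} need only do so for sorted $p$. It must produce only feasible vectors at its output, and it attaches to each value a segment of the sorted list, the whole list at the output. It starts from the value 0 for each single word and uses three operations:
\begin{itemize}
\item {\em join}: add the values of two adjacent segments, giving a value for their union;
\item {\em shift}: add an integer multiple of the total weight of the segment;
\item take the minimum of two values of the same segment.
\end{itemize}
Algorithm A is a segment program when the Huffman costs in its Step 1 are computed by trying every split at the root, which also takes $O(n^3)$ steps.

We construct restrictions for which both kinds of program need size $\Omega(n^3/\log^{33}n)$ (Theorem~\ref{th.dp}). The power of the logarithm is not optimized. We also show that the smallest linear program for the problem has, in the worst case, between $\Omega(n^2/\log n)$ and $O(n^2\log n)$ inequalities (Theorem~\ref{th.lp}). The idea behind both lower bounds is that the heavy words can use up any chosen initial part of the binary expansion of $Q$, and that their weights can make all the choices tie. The light words then face many different budgets at once.

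These are bounds for specific models, and they do not limit algorithms that branch on comparisons. For arbitrary programs that need only be correct on sorted weights, we prove just $\Omega(n^2/\log n)$ (Corollary~\ref{cor}). Whether those can be truly subcubic remains open.

{\bf Related Work:}
The package-merge algorithm of Larmore and Hirschberg \cite{LH} does branch, and their coin collector's reduction solves the problem in $O(n^2)$ steps (Section~\ref{s.coins}). Bounds common to all code-word lengths are treated in \cite{LH,Ba,CL}, and coding within a budget is a subproblem in \cite{SS}. Our cubic upper bound uses the level-by-level method of \cite{GR,GXY}. Lower bounds for $(\min,+)$ circuits go back to Jerrum and Snir \cite{JS}; see also \cite{Ju,Ko,KN}. From \cite{JS} we take the ideas of keeping only the cheapest vectors and of bounding the share of them that one gate can serve. For linear programs we use the rectangle method of Yannakakis \cite{Ya} and the sorting networks of Goemans \cite{Go}. Kaibel and Pashkovich \cite{KP} showed that $O(n\log n)$ inequalities suffice when there are no restrictions. We know of no earlier lower bound of the form $n^{1+\epsilon}$ for the present problem in these models.

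\section{Hard Equality Restrictions}\label{s.hard}

\subsection{Free Stubs}
Let $\beta_1\ldots\beta_R$ be a binary string with ones at positions $h_1<\cdots<h_m=R$. Take $D\ge1$ and positions $0=a_0<\cdots<a_{N-1}$. The $j$th {\em window} is $\beta_{a_j+1}\ldots\beta_{a_j+D}$, and $y_j$ is the integer it represents. Let $k_j$ be the number of ones before it. We require that the $k_j$ are distinct and that every window is followed by a 0. In particular $R\ge3$. Put
\[
q_k=\sum_{i>k}2^{-3R-h_i},\qquad Q=\tfrac12+q_0 .
\]
In the language of \cite{LV}, there is a free stub at level 1, then a long gap, and then a free stub for each one in $\beta$. The binary expansion of $1-Q$ gives at most $4R$ restricted words that leave this budget. Replacing one of them by two that are one bit longer does not change $Q$, so their number can be raised at will. Note that
\begin{equation}\label{eq.window}
q_{k_j}=2^{-\lambda_j}(y_j+f_j),\qquad \lambda_j=3R+a_j+D,\qquad 0<f_j<\tfrac12 .
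\end{equation}

The unrestricted words are $m$ {\em selectors} $1,\ldots,m$, followed by a nonempty set $V$ of {\em ordinary} words. The selectors are in {\em mode} $j$ if, with $i=m-k_j$, each selector $i'<i$ has length $i'+1$, selector $i$ has length $i$, and the others have lengths $3R+h_1,\ldots,3R+h_{k_j}$ in that order. This leaves the budget $q_{k_j}$ for $V$.

\begin{lemma}\label{lem.select}
Given positive weights on $V$, there are strictly decreasing selector weights, all larger than those on $V$, with the following property. A vector is optimal if and only if it puts the selectors in some mode $j$ and is optimal on $V$ for the budget $q_{k_j}$.
\end{lemma}
\begin{proof}
For $1\le i\le m+1$, let $T_i$ be the total weight of $V$ and the selectors $i,\ldots,m$. Let $C_i(q)$ be the least cost of these words within budget $q$. Adding an integer $s$, of either sign, to all lengths shows that
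\begin{equation}\label{eq.scale}
C_i(q)\le C_i(q')+sT_i\quad\text{if } q\ge2^{-s}q' .
\end{equation}
We choose $p_m,\ldots,p_1$ in this order. Let $\Delta_i=C_{i+1}(q_0)-C_{i+1}(2^{-i-1}+q_0)$. As $q_0<2^{-3R}$ and $i\le R$, \eqref{eq.scale} gives $\Delta_i\ge(2R-1)T_{i+1}$. Put $p_m=\Delta_m+T_{m+1}$. For $i<m$ put $p_i=\Delta_i$ if $m-i$ is one of the $k_j$, and $p_i=\Delta_i-T_{i+1}$ otherwise. In all cases $p_i>RT_{i+1}$.

Suppose selector $i$ meets the budget $2^{-i}+q_0$, as selector 1 does. Its length is at least $i$. Compared with length $i+1$, a greater length costs at least $p_i$ more and saves the later words at most $T_{i+1}$, by \eqref{eq.scale}. So only $i$ and $i+1$ can be optimal. They leave $q_0$ and $2^{-i-1}+q_0$, respectively. Hence length $i$ is optimal exactly when $p_i\ge\Delta_i$, that is, when $m-i$ is some $k_j$. Length $i+1$ is optimal exactly when $p_i\le\Delta_i$, that is, when $i<m$.

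Suppose next that selector $i$ meets a budget $q_k$ with $k\le m-2$. Its least possible length is $3R+h_{k+1}$, which leaves $q_{k+1}\ge2^{-R}q_k$. A greater length saves the later words at most $RT_{i+1}<p_i$. So once the budget has dropped to $q_0$, the remaining selectors take the stubs one by one.
\end{proof}

\subsection{Dyadic Weights}
Give each $v\in V$ a {\em size} $s_v=2^{t_v}$, with $t_v\ge0$ an integer, and write $s(S)=\sum_{v\in S}s_v$. Let $l(j,S)$ be the vector with the selectors in mode $j$, and with $l_v=\lambda_j-t_v-1$ for $v\in S$ and $l_v=\lambda_j-t_v$ for $v\in V\setminus S$. Put $x_j=y_j-s(V)$.

\begin{lemma}\label{lem.flat}
Let $p_v=s_v$ on $V$, and suppose that some subset of $V$ has size $x_j$. Then the optimal lengths on $V$ for the budget $q_{k_j}$ are exactly those of the vectors $l(j,S)$ with $s(S)=x_j$.
\end{lemma}
\begin{proof}
Write $l_v=\lambda_j-t_v-e_v$. By \eqref{eq.window} we must maximize the integer $\sum s_ve_v$ subject to
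\[
\sum s_ve_v+\sum s_v(2^{e_v}-1-e_v)\le x_j+f_j .
\]
For integer $e$, the number $2^e-1-e$ is 0 if $e\in\{0,1\}$ and at least $\frac12$ otherwise. So the maximum is $x_j$, and attaining it forces all $e_v\in\{0,1\}$.
\end{proof}

\begin{example}\rm
To see the tie on a small scale, take weights $(2,1,1)$ and budget $6/16$, so that $\lambda=4$ and $x=2$. The two subsets of size 2 give the lengths $(2,4,4)$ and $(3,3,3)$, both of cost 12.
\end{example}

\section{Dynamic Programs under Equality Restrictions}

\subsection{Cubic Solution}\label{s.cubic}
Some optimal code has all unrestricted lengths below $n$. Indeed, a code word can be shortened unless every subtree branching off its path contains another code word. Write $Q=\sum_h b_h2^{-h}$ in binary, and let $P_a$ be the sum of the $a$ smallest weights. Let $F[h,a,c]$ be the least cost, counted below level $h$, of the $a$ lightest words, when $c$ nodes at level $h$ and all deeper stubs are available. Then $F[h,0,c]=0$, and
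\[
F[h,a,c]=\min\bigl\{F[h,a-1,c-1],\ P_a+F[h+1,a,\min(2c+b_{h+1},M)]\bigr\}.
\]
States with $c<0$, with $h>n$, or with no remaining term are omitted. We have ${\cal L}(p)=F[0,M,0]$.

On sorted weights this is a segment program of size $O(n^3)$. For unsorted weights, the least sum $P[i,a]$ of $a$ among the first $i$ weights satisfies $P[i,a]=\min\{P[i-1,a],P[i-1,a-1]+p_i\}$. This gives all $P_a$ with $O(n^2)$ gates, and so a general program of size $O(n^3)$. Without restrictions one starts from $c=1$, stops when $c\ge a$, and does not need $h$. Both sizes then drop to $O(n^2)$.

\subsection{Random Optimal Codes}
Let $w$ be large, $W=2^w$ and $d=400w^2$. Let $V$ consist of {\em classes} $V_0,\ldots,V_{d-1}$, where $V_t$ has $W$ words of size $2^t$. For $0\le j<W$ put
\[
u_j=\Bigl\lfloor \frac{2^dj}{W+1}\Bigr\rfloor,\qquad x_j=\frac W2(2^d-1)+u_j,\qquad y_j=s(V)+x_j .
\]
With $D=d+w+2$ we have $0<y_j<2^{D-1}$. Let $\beta$ consist of the $D$-bit expansions of $y_0,\ldots,y_{W-1}$ followed by 01, and let $a_j=jD$. This meets the requirements of Section~\ref{s.hard} with $O(Ww^2)$ source words. By Lemmas~\ref{lem.select} and~\ref{lem.flat} there are positive weights $p^*$ whose set of optimal vectors is
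\[
{\cal O}=\{l(j,S):\ 0\le j<W,\ s(S)=x_j\}.
\]
They are sorted when the words are listed as selectors, $V_{d-1},\ldots,V_0$.

We draw a member of $\cal O$ as follows. Choose $j$ uniformly. Choose {\em carries} $c_1,\ldots,c_{d-1}$ independently and uniformly from $\{0,\ldots,W/16-1\}$, and put $c_0=c_d=0$. With $u_{j,t}$ the binary digit of $u_j$ at $2^t$, put
\[
z_t=W/2+u_{j,t}+2c_{t+1}-c_t\in[W/4,3W/4].
\]
The carries telescope, so $\sum_t2^tz_t=x_j$. Order each class independently at random, let $S_t$ be the first $z_t$ words of $V_t$, and let $S=\bigcup_tS_t$.

A step of a program will cut $V$ into three parts and fix the size of $S$ in each. The next three lemmas show that such a step serves few codes. Call $t$ a {\em break} of $U\subseteq V$ if $V_t$ meets both $U$ and its complement, or if $t\le d-2$, $V_t\subseteq U$ and $V_{t+1}\cap U=\emptyset$.

\begin{lemma}\label{lem.breaks}
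Let $|U|\ge|V|/8$. Then $U$ contains $2w+1$ consecutive classes, or else $\Pr[s(S\cap U)=r\mid j]\le W^{-3}$ for all $j$ and $r$.
\end{lemma}
\begin{proof}
Suppose $U$ has fewer than $12w$ breaks. Then it contains at least $d/8-12w$ whole classes. These form at most $12w$ runs, since every run except possibly the last ends at or just before a break. One run therefore has at least $2w+1$ classes.

Otherwise fix $j$ and reveal $(c_{t+1},S_t)$ for $t=0,1,\ldots$ in turn. At a break of the first kind, the equation $s(S\cap U)=r$ modulo $2^{t+1}$ prescribes the parity of $|S_t\cap U|$ in terms of the past. Fix one word of $V_t$ inside $U$ and one outside. Given $z_t$, exactly one of them is in $S_t$ with probability at least $3/8$, and interchanging them then changes the parity. So the prescribed parity has probability at most $13/16$.

At a break of the second kind, the equation modulo $2^{t+2}$ prescribes $z_t$ modulo 4, and so the parity of $c_{t+1}$. This has probability at most $1/2$. Altogether the probability is at most $(13/16)^{12w}\le W^{-3}$.
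\end{proof}

Put $\eta=1/(10d^2)$ and $K=20w/\eta^2=O(w^9)$. For a partition $V=X\cup Y\cup Z$ with $Z\ne\emptyset$, put
\[
\xi_t=|X\cap V_t|/W,\qquad \zeta_t=|Z\cap V_t|/W,\qquad \zeta=\max_t\zeta_t .
\]

\begin{lemma}\label{lem.two}
If $X$ and $Y$ each contain a whole class, then for all $j,r,r'$,
\[
\Pr[s(S\cap X)=r,\ s(S\cap Z)=r'\mid j]=O\bigl(K^3/(\zeta W^2)\bigr).
\]
\end{lemma}
\begin{proof}
We find two carries that move the two sizes in independent directions. Let
\[
v_t=(v_t^1,v_t^2)=\bigl(\xi_{t-1}-\xi_t,\ (\zeta_{t-1}-\zeta_t)/\zeta\bigr)\in[-1,1]^2\qquad(1\le t<d).
\]
The points $(\xi_t,\zeta_t/\zeta)$ include $(0,0)$, $(1,0)$ and some $(\xi,1)$. So each of the last two is a signed sum of at most $d$ vectors $v_t$. Their determinant is 1, so by bilinearity $|\det(v_a,v_b)|\ge d^{-2}$ for some $a,b$. Interchanging $a$ and $b$ if necessary, we have $|v_a^1v_b^2|\ge d^{-2}/2$, and hence $|v_a^1|,|v_b^2|\ge5\eta$.

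A hypergeometric variable with mean at most $B$ deviates from its mean by more than $\eta B$ with probability at most $2e^{-\eta^2B/3}$. (This is Chernoff's bound, which holds without replacement by \cite[Theorem 4]{Ho}.) There are at most $dW^2$ intervals in the random orders. So, except with probability $W^{-3}$, every interval $J$ of every $V_t$ satisfies
\[
\bigl||J\cap X|-\xi_t|J|\bigr|\le\eta\max(|J|,K),\qquad
\bigl||J\cap Z|-\zeta_t|J|\bigr|\le\eta\max(\zeta|J|,K).
\]
Fix such orders and all carries other than $c_a,c_b$. Put $K'=K/\zeta$.

Adding $k$ to $c_t$ adds $2k$ to $z_{t-1}$ and subtracts $k$ from $z_t$. So it changes $s(S\cap X)$ by $2^tkv_t^1$, with error at most $2\eta2^t\max(|k|,K)$. It changes $s(S\cap Z)/\zeta$ by $2^tkv_t^2$, with error at most $2\eta2^t\max(|k|,K')$. There are three consequences.
\begin{enumerate}
\item Changing only $c_a$, by at least $K$, changes $s(S\cap X)$.
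\item Changing only $c_b$, by at least $K'$, changes $s(S\cap Z)$.
\item Changing both, each by at least $K'$, changes one of the two sizes.
\end{enumerate}
For the third, make the changes one after the other. Their total effect is a nontrivial linear combination of two vectors that are coordinatewise within $2\eta$ of $v_a$ and $v_b$. The determinant of these vectors is nonzero, because $8\eta+8\eta^2<d^{-2}$.

Call $(c_a,c_b)$ a solution if it gives the sizes $r,r'$, and fix one solution $(c_a^0,c_b^0)$. By 3), every solution has $|c_b-c_b^0|<K'$ or $|c_a-c_a^0|<K'$. The first case allows $O(K')$ values of $c_b$. In the second case, the size $s(S\cap Z)$ at $(c_a^0,c_b)$ differs from $r'$ by a multiple of $2^{a-1}$ of absolute value at most $2^{a+1}K$. That leaves $O(K)$ possible sizes, and by 2) each arises from $O(K')$ values of $c_b$.

By 1), each value of $c_b$ belongs to $O(K)$ solutions. So $O(K^2K')$ of the $(W/16)^2$ pairs are solutions.
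\end{proof}

\begin{lemma}\label{lem.rare}
Let $|X|,|Y|\ge|V|/8$. Let $E$ be an event on which $s(S\cap X)$ and $s(S\cap Y)$ are functions of $j$, at least one of them constant. Then $\Pr[E]=O(K^3/(\zeta W^3))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.breaks} we may assume that $X$ and $Y$ each contain $2w+1$ consecutive classes. On $E$ the size $s(S\cap Z)$ is also a function of $j$. By Lemma~\ref{lem.two} it suffices to show that only one $j$ occurs in $E$.

Let $U\in\{X,Y\}$ have $s(S\cap U)=r$ throughout $E$, and let it contain $V_a,\ldots,V_{b-1}$, where $b=a+2w+1$. Modulo $2^b$, only the classes below $a$ contribute to $s(S\setminus U)=x_j-r$, and they contribute between 0 and $W(2^a-1)$. So if $j\ne j'$ both occur, then $u_j-u_{j'}$ is within $W(2^a-1)$ of a multiple of $2^b$.

But $W+1$ is odd and does not divide $j-j'$. Hence $2^d(j-j')/(W+1)$ is at distance at least $2^b/(W+1)\ge W2^a$ from every multiple of $2^b$. It differs from $u_j-u_{j'}$ by less than 1, which is a contradiction.
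\end{proof}

\subsection{Reduction}
Fix a general program or a segment program for these restrictions. Every vector $a$ produced at the output is feasible. For segment programs this is part of the definition. For general programs, suppose that $\sum2^{-a_i}>Q$, and take $p_i=2^{-a_i}$. Convexity of $\sum2^{-l_i}$ gives $p\cdot l>p\cdot a$ for every feasible $l$, so the output would be too small.

Subtract $(2,3,\ldots,m+1)$ from the selector lengths of mode $j$. The first nonzero entry is at position $m-k_j$, so these differences are linearly independent. Hence there are affine functions $e_j$ of the selector lengths that indicate the mode on $\cal O$. Likewise, the affine function $\chi_v=\sum_j\lambda_je_j-t_v-l_v$ indicates on $\cal O$ whether $v\in S$.

On $\cal O$, the function $e_j+\sum_{v\in S}\chi_v-\sum_{v\notin S}\chi_v$ is maximal only at $l(j,S)$. Subtracting a small multiple of its linear part from $p^*$ gives positive weights for which $l(j,S)$ is the only optimal vector. These weights are sorted if $S$ is an initial part of every class in the fixed list; we then call $l(j,S)$ sorted. So a general program produces every member of $\cal O$, and a segment program produces every sorted member.

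For each such vector fix a {\em derivation}, which starts at the output and follows one argument of each minimum and both arguments of each sum. Let $A_g$ be the set of vectors of least $p^*$-cost produced at the gate or input $g$. Suppose the derivation of $l$ passes through $g$ with the vector $a$. Any other vector produced at $g$ can be substituted for $a$, so
\begin{equation}\label{eq.copy}
a\in A_g\quad\text{and}\quad l-a+A_g\subseteq{\cal O}.
\end{equation}
We call the set $l-a+A_g$ a {\em copy} of $A_g$.

Let $X_g$ be the set of $v\in V$ for which $\chi_v$ is not constant on $A_g$. A {\em wire} from a gate $g$ to its argument $g'$ defines
\[
X=X_{g'},\qquad Y=V\setminus X_g,\qquad Z=X_g\setminus X_{g'} .
\]
If a derivation uses the wire, then $A_g$ contains a translate of $A_{g'}$, so these sets partition $V$.

\begin{lemma}\label{lem.wire}
Over all $l(j,S)$ whose derivations use a given wire, $s(S\cap X)$ and $s(S\cap Y)$ are functions of $j$, at least one of them constant. If $g$ is a minimum, the set $S\cap Z$ is constant too.
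\end{lemma}
\begin{proof}
Call $g$ {\em open} if some $e_j$ is not constant on $A_g$. An affine function that takes exactly the values 0 and 1 on a copy is 1 precisely where its linear part is largest. So $S\cap X_g$ depends only on the vector $a$ at $g$, and not on the copy. If $g$ is open, the same holds for $j$, since the indicator of any mode that occurs in a copy is not constant there.

The set $S\setminus X_g$ is constant on each copy. If $g$ is not open, then $j$ is constant on each copy as well. In that case $s(S\cap X_g)=x_j-s(S\setminus X_g)$ is constant on a copy and depends only on $a$, so it is the same for all derivations through $g$. If $g$ is open, the same reasoning applies to $s(S\setminus X_g)=x_j-s(S\cap X_g)$.

Apply this to $g'$ and to $g$. If $g'$ is open then so is $g$, and the first statement follows. If $g$ is a minimum, then $a\in A_{g'}$. On $A_{g'}$ the linear part of $\chi_v$ is constant for $v\in Z$, and it determines whether $v\in S$.
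\end{proof}

\begin{lemma}\label{lem.segment}
In a segment program, let the segment $I_g$ of $g$ contain a whole class but not all of $V$. Then $s(S\cap I_g)$ is the same for all $l(j,S)$ that are derived through $g$ and have $0<|S\cap V_t|<W$ for all $t$.
\end{lemma}
\begin{proof}
Let $l,l'$ be two such vectors, passing through $g$ with $a,a'$. By \eqref{eq.copy}, $l''=l-a+a'$ is in $\cal O$. It agrees with $l$ outside $I_g$. The length of a single ordinary word determines the mode, since the $\lambda_j$ differ by at least $D$. So $l''$ has the same mode as $l$, and therefore the same $s(S\cap I_g)$.

Between $g$ and the output, the words of $I_g$ are only shifted together. So $l-a$ and $l'-a'$ are constant on $I_g$, and $\chi_v(l'')-\chi_v(l')$ is constant on $I_g\cap V$. Both terms lie in $\{0,1\}$ and the second takes both values, so the constant is 0. Thus $l''$ also has the same $s(S\cap I_g)$ as $l'$.
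\end{proof}

\subsection{Lower Bound}
\begin{theorem}\label{th.dp}
For all equality restrictions on $n$ source words there are a general program and a segment program of size $O(n^3)$. For every large $n$ there are restrictions for which every general program and every segment program has size $\Omega(n^3/\log^{33}n)$.
\end{theorem}
\begin{proof}
The upper bounds are in Section~\ref{s.cubic}. For the lower bounds, take the largest $w$ for which the construction has at most $n$ words, and pad it. Then $W=\Omega(n/\log^2n)$. We show that there are $\Omega(W^3/K^3)$ wires, and may assume that there are at most $W^3$.

{\em General programs.} Follow the derivation of a random $l(j,S)$ from the output, where $X_g=V$, to an input, where $X_g=\emptyset$. At a sum, $X_g$ is the union of the sets of the two arguments, and we go to the argument with the larger set.

Consider a wire of a minimum gate with $|Z|\ge|V|/8$. By Lemma~\ref{lem.wire} it fixes the membership in $S$ of $W/8$ words of one class. Revealing these words one by one shows that the wire is used with probability at most $(6/7)^{W/8}$. So with probability at least $\frac12$ the path uses no such wire.

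On such a path, $|X_g|$ is at most halved in each step as long as $|X_g|\ge|V|/4$. Take its wires with $|V|/4\le|X_g|\le7|V|/8$. They have $|X|,|Y|\ge|V|/8$, and their sets $Z$ together contain at least $(\frac7{16}-\frac14)|V|$ words. Summing over all wires with $|X|,|Y|\ge|V|/8$ therefore gives
\[
\sum|Z|\cdot\Pr[\text{the wire is used}]\ \ge\ 3dW/32 .
\]
We have $|Z|\le d\zeta W$, so by Lemmas~\ref{lem.rare} and~\ref{lem.wire} each term is $O(dK^3/W^2)$. Hence there are $\Omega(W^3/K^3)$ wires.

{\em Segment programs.} Draw $j$ and the $z_t$ as before, but let $S_t$ be the first $z_t$ words of $V_t$ in the fixed list. Call the last of these the {\em mark} of $V_t$. Follow the derivation from the output, going at each join to the argument with more marks. The first gate with at most $7d/8$ marks has at least $7d/16$. From there, stop at the first wire $(g,g')$ on which the number of marks drops.

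Let $X$, $Z$ and $Y$ now be the unions of the classes whose marks lie in $I_{g'}$, in $I_g\setminus I_{g'}$, and outside $I_g$, respectively. Then $|X|,|Y|\ge|V|/8$ and $\zeta=1$, and Lemma~\ref{lem.segment} applies to $g$ and $g'$.

For the first and last class met by each of the two segments, record whether the mark lies before, in or after that segment. There are at most 81 records. The wire and the record determine $X,Y,Z$. They also determine $s(S\cap X)-s(S\cap I_{g'})$. Indeed, in a class of $X$ the words of $S$ outside $I_{g'}$ are exactly the words before $I_{g'}$. In any other class, the part in $I_{g'}$ lies wholly inside or wholly outside $S$, as the record tells. The same holds for $X\cup Z$ and $I_g$.

So the wire and the record fix $s(S\cap X)$ and $s(S\cap Z)$. As $X$ and $Z$ are unions of classes, these sizes depend only on the $z_t$, and Lemma~\ref{lem.rare} applies. Each pair of a wire and a record thus has probability $O(K^3/W^3)$. Some pair always occurs, so there are $\Omega(W^3/K^3)$ wires.
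\end{proof}

\section{Linear Programs under Equality Restrictions}

A {\em linear program} for given restrictions is a polyhedron $\Pi$ with an affine map $\pi$ into $\mathbb R^M$, both independent of $p$, such that $\min_{y\in\Pi}p\cdot\pi(y)={\cal L}(p)$ for all sorted $p\ge0$. Its size is the number of inequalities describing $\Pi$. Variables and equations are free.

\subsection{Nearly Quadratic Solution}\label{s.coins}
We first recall the reduction to collecting coins \cite{LH}. At each level $h=1,\ldots,n$ take $M+1$ coins of value $2^{-h}$, with weights $p_1,\ldots,p_M$ and 0. Put $Q^*=2^{-n}(\lfloor2^nQ\rfloor-M)$. Then $n\sum p_i-{\cal L}(p)$ is the largest weight of a set of coins of total value $Q^*$. In one direction, take an optimal $l$ with entries at most $n$, collect the coins of word $i$ at levels $h>l_i$, and fill up with coins of weight 0. In the other, $k_i$ coins of word $i$ are worth at least $2^{k_i-n}-2^{-n}$, so the lengths $n-k_i$ are feasible.

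The package-merge theorem \cite{LH} states that the following procedure finds a heaviest set. For $h=n,\ldots,1$, sort the coins of level $h$ and the packages from level $h+1$ by decreasing weight, keeping the packages in order in case of ties. If bit $h$ of $Q^*$ is 1, put the first entry in the solution. Pair the remaining entries consecutively into packages, discarding an odd last one. The lists have $O(M)$ entries, and their lengths do not depend on $p$.

\begin{lemma}\label{lem.lpup}
All equality restrictions on $n$ source words have a linear program of size $O(n^2\log n)$, which is correct for all $p\ge0$.
\end{lemma}
\begin{proof}
For each $h$ take a vector $\gamma_h$ indexed by the coins and packages that enter list $h$, and a nonincreasing vector $\mu_h$ indexed by the positions of that list. Require $\mu_h$ to be 1 at a position put in the solution and 0 at a discarded position. At two paired positions it must equal the entry of $\gamma_{h-1}$ for their package, or 0 if $h=1$.

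Connect $\gamma_h$ to $\mu_h$ by a sorting network with $O(M\log M)$ comparators \cite{AKS}. As in \cite{Go}, replace each comparator $(a,b)\mapsto(a',b')$ by the constraints $a'+b'=a+b$, $a'\ge a$, $a'\ge b$. Then $\gamma_h$ is a convex combination of permutations of $\mu_h$. Let $\pi_i$ be $n$ minus the sum of the $\gamma$-entries of the coins of word $i$.

Fix $p$, and give the packages the weights they have in the procedure. By the rearrangement inequality, the $\gamma_h$-weighted sum of list $h$ is at most the $\mu_h$-weighted sum of the sorted list. When we sum over $h$ the packages cancel. So $n\sum p_i-p\cdot\pi$ is at most the weight of the package-merge solution. That solution itself gives a 0/1 point with equality.
\end{proof}

\subsection{Lower Bound}
Consider pairs $(p,l)$ of sorted weights and a feasible vector. A {\em rectangle} is a product set of such pairs in which $l$ is never optimal for $p$. The next lemma is the argument of \cite{Ya}, adapted to sorted weights.

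\begin{lemma}\label{lem.cover}
If there is a linear program of size $r$, then $r+M$ rectangles cover all pairs in which $l$ is not optimal for $p$.
\end{lemma}
\begin{proof}
Add variables $\nu_1,\ldots,\nu_M\ge0$, and add $\nu_i-\nu_{i-1}$ to $\pi_i$, with $\nu_0=0$. On the new image, $p\cdot l$ is bounded below only for sorted $p\ge0$, and then its minimum is ${\cal L}(p)$. By separation the image contains every feasible $l$. Fix a preimage of each. By duality, $p\cdot l-{\cal L}(p)=\sum_{k=1}^{r+M}\alpha_k(p)\delta_k(l)$, where the $\alpha_k(p)\ge0$ are multipliers and the $\delta_k(l)\ge0$ are slacks. The pairs at which one given term is positive form a rectangle.
\end{proof}

\begin{theorem}\label{th.lp}
All equality restrictions on $n$ source words have a linear program of size $O(n^2\log n)$. For every large $n$ there are restrictions for which every linear program has size $\Omega(n^2/\log n)$.
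\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem.lpup}. For the lower bound let $k\ge2$, $N=2^k$, $G=\lfloor N/k\rfloor$ and $\kappa=5k-4$. Let $\omega_1,\omega_2,\ldots$ be a binary de Bruijn sequence of period $N$, so that its blocks of length $k$ at any $N$ consecutive positions are distinct. Let $\beta$ consist of the strings $0100\omega_r$, $r=1,\ldots,2N$, followed by 01. Take $D=5kG$ and $a_j=5j$ for $0\le j<N$.

In base $2^{5k}$, digit $i$ of $y_j$ $(0\le i<G)$ has the form $2^{\kappa+2}+\theta_{ij}-3$, where $3\le\theta_{ij}<2^\kappa$. For each $i$, the $N$ numbers $\theta_{ij}$ are distinct.

Let $V$ consist of $G$ groups. In units of $2^{5ki}$, group $i$ has a top word of size $2^\kappa$, and a first and a second series of words, each with sizes $1,2,\ldots,2^{\kappa-1}$. There are $O(N)$ source words in all. A group has total size $3\cdot2^\kappa-2$, and twice this is less than $2^{5k}$. So $s(V)+s(S)=y_j$ holds exactly when $S$ has size $2^\kappa-1+\theta_{ij}$ in each group $i$. Two ways to achieve this in group $i$ are:
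\begin{itemize}
\item state 0: the whole first series, and words of total size $\theta_{ij}$ from the second;
\item state 1: the top word, and words of total size $\theta_{ij}-1$ from the first series.
\end{itemize}
For $\sigma\in\{0,1\}^G$, let $l(j,\sigma)$ be the vector of mode $j$ with each group $i$ in state $\sigma_i$.

We define weights $p(i,j')$. In group $i$, let $\psi_v$ be $\theta_{ij'}-\frac12$ for the top word, and the size in units for a word of the second series. Let $\psi_v=0$ for all other ordinary words. Give $v$ the weight $s_v-\epsilon\psi_v$, and choose the selector weights by Lemma~\ref{lem.select}. For small $\epsilon>0$, all the $p(i,j')$ are sorted in one common order of the words. By Lemma~\ref{lem.flat}, the optimal vectors of mode $j$ are then those that minimize $\sum_{v\in S}\psi_v$ subject to $s(S)=x_j$.

If $S$ contains the top word of group $i$, this sum is at least $\theta_{ij'}-\frac12$, with equality in state 1. Otherwise it is at least $\theta_{ij}$, with equality in state 0. Hence
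\begin{equation}\label{eq.opt}
l(j,\sigma)\text{ is optimal for }p(i,j')\iff
\sigma_i=\begin{cases}1&\text{if }\theta_{ij}\ge\theta_{ij'},\\0&\text{otherwise.}\end{cases}
\end{equation}

Call a pair $(p(i,j),l(j,\sigma))$ with $\sigma_i=0$ {\em critical}. There are $GN2^{G-1}$ critical pairs, and in none of them is $l$ optimal. Fix a rectangle. For each $i$, it contains critical pairs for at most one $j$. Indeed, if $\theta_{ij}<\theta_{ij'}$ and $\sigma_i=0$, then $l(j,\sigma)$ is optimal for $p(i,j')$.

Suppose the rectangle contains critical pairs for $b$ values of $i$. By \eqref{eq.opt}, for each $j$ its vectors $l(j,\sigma)$ have $\sigma$ prescribed in these $b$ coordinates. So it contains at most $b2^{G-b}\le2^{G-1}$ critical pairs. Lemma~\ref{lem.cover} now gives $r+M\ge GN$. Taking $k$ as large as $n$ permits, and padding, yields $r=\Omega(n^2/\log n)$.
\end{proof}

\begin{corollary}\label{cor}
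For the restrictions in the lower bound of Theorem~\ref{th.lp}, every program that outputs ${\cal L}(p)$ for all sorted $p\ge0$ has size $\Omega(n^2/\log n)$.
\end{corollary}
\begin{proof}
As in \cite{MRC}, send one unit of flow from the output towards the inputs. A sum passes all its flow to each argument, and a minimum divides its flow into two nonnegative parts. Let $\pi$ be the sum of the coefficient vectors of the inputs, weighted by the flow they receive. By induction over the gates, the least $p\cdot\pi$ is the value of the program. This linear program has at most two inequalities per gate.
\end{proof}

\end{document}
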